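\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\atd}{\mbox{$A^\top$TD}}
\newcommand{\attd}{\mbox{$A^\top_t$TD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\title{A Short Convergence Proof for\\ Gradient Temporal Difference Learning with a Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning can diverge when it is run off-policy with function approximation. The \attd{} algorithm of \citet{qian2025} avoids this with one weight vector and one learning rate, by multiplying two samples that lie $f(t)$ steps apart on a single trajectory. The known proof of its almost sure convergence follows a carefully chosen subsequence of the iterates through ten lemmas. We give a proof that consists of one identity and two short lemmas. The identity separates the noise of the two samples, so that each part can be studied in its own filtration, where the size of the gap plays no role. The proof also needs weaker assumptions. It covers all Robbins--Monro learning rates and every nondecreasing gap that tends to infinity, however slowly or quickly. A two-state example shows that no bounded nondecreasing gap suffices.
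\end{abstract}

\section{Introduction}

A reinforcement learning agent often has to evaluate one policy from data generated by another. If it also bootstraps and uses function approximation, its estimates may diverge, a phenomenon known as the deadly triad \citep{baird1995,sutton2018}. Gradient temporal difference learning (GTD, \citealp{sutton2008}) restores stability by descending a quadratic objective. The gradient of this objective is a product of two expectations, and GTD tracks one of them with a second weight vector.

\citet{qian2025} dispense with the second weight vector. Their algorithm, \attd{}, estimates one expectation from the transition at time $t$ and the other from the transition at time $t+f(t)$. Their main theorem states that the iterates converge almost surely to the TD fixed point. To prove it, they group the updates into blocks, split each block update into four terms, and derive a supermartingale inequality for the iterates at the block boundaries. The block lengths must be tuned to both the learning rate and the gap, which restricts the two.

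In this paper, we prove the theorem without blocks and without taking any expectation of the iterates. We first show that the noise in the coefficients of the update, weighted by the learning rates, forms a convergent series. We then use the tail of this series to change variables, after which a one-step deterministic inequality gives stability and convergence together. The only results we quote are the geometric convergence of finite Markov chains and the convergence of $L^2$-bounded martingales.

The shorter argument gives a stronger theorem. \citet{qian2025} ask how slowly the gap may grow. For almost sure convergence, we show that any divergent growth will do and that divergence is necessary. Our decomposition of the noise also removes a logarithmic factor from their finite sample bound for the projected algorithm.

\section{Background}

We write $\norm{\cdot}$ for the Euclidean norm and the operator norm it induces. Consider a Markov decision process with finite state and action spaces $\fS$ and $\fA$, rewards $r(s,a)$, transition probabilities $p(s'|s,a)$, and discount factor $\gamma\in[0,1)$. From an arbitrary initial distribution, a behavior policy $\mu$ generates the trajectory
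\[
A_t\sim\mu(\cdot|S_t),\qquad R_{t+1}=r(S_t,A_t),\qquad S_{t+1}\sim p(\cdot|S_t,A_t).
\]
The task is to approximate the value function of a target policy $\pi$ by $x(s)^\top w$, where $x(s)\in\R^K$ is a feature vector. Let $X$ be the matrix with rows $x(s)^\top$. Let $P_\pi$ and $P_\mu$ be the state transition matrices of the two policies, $r_\pi$ the expected reward vector of $\pi$, $d_\mu$ the stationary distribution of $P_\mu$, and $D_\mu\doteq\operatorname{diag}(d_\mu)$. The TD fixed point $w_*$ is the solution of
\[
Aw_*+b=0,\qquad\text{where}\quad A\doteq X^\top D_\mu(\gamma P_\pi-I)X,\quad b\doteq X^\top D_\mu r_\pi .
\]
With $x_t\doteq x(S_t)$ and $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$, the transition at time $t$ provides the estimates
\[
\hat A_t\doteq\rho_tx_t(\gamma x_{t+1}-x_t)^\top,\qquad \hat b_t\doteq\rho_tR_{t+1}x_t .
\]
GTD, and its precursor \atd{} \citep{sutton2008}, use these estimates to follow the direction $-A^\top(Aw+b)$, the negative gradient of $\frac12\norm{Aw+b}^2$.

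\section{\texorpdfstring{\attd{}}{AtTD}: Separating the Two Samples}

Given a gap function $f:\mathbb N\to\mathbb N$, we abbreviate
\[
t'\doteq t+f(t),
\]
and likewise $n'\doteq n+f(n)$ for any other time index $n$. Starting from any fixed $w_0\in\R^K$, the algorithm of \citet{qian2025} is
\begin{equation}\label{eq alg}
w_{t+1}\doteq w_t-\alpha_t\hat A_{t'}^\top(\hat A_tw_t+\hat b_t).
\end{equation}
To handle $A$ and $b$ together, put
\[
\hat G_t\doteq[\hat A_t\ \ \hat b_t],\qquad G\doteq[A\ \ b],\qquad u_t\doteq\begin{bmatrix}w_t\\1\end{bmatrix}.
\]
Then \eqref{eq alg} reads $w_{t+1}=w_t-\alpha_t\hat A_{t'}^\top\hat G_tu_t$. Let $\fF_t\doteq\sigma(S_0,A_0,\dots,S_t,A_t,S_{t+1})$ be the history up to and including transition $t$, and let $\bar A_t\doteq\E[\hat A_{t'}\mid\fF_t]$. Our analysis rests on the identity
\begin{equation}\label{eq split}
\hat A_{t'}^\top\hat G_t
=A^\top G
+\underbrace{A^\top(\hat G_t-G)}_{\xi_{1,t}}
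+\underbrace{(\hat A_{t'}-\bar A_t)^\top\hat G_t}_{\xi_{2,t}}
+\underbrace{(\bar A_t-A)^\top\hat G_t}_{\zeta_t}.
\end{equation}
Here $\xi_{1,t}$ is the noise of the earlier sample, $\xi_{2,t}$ is the noise of the later sample, and $\zeta_t$ accounts for their correlation. None of the three involves the iterates.

\section{Asymptotic Convergence Analysis of \texorpdfstring{\attd{}}{AtTD}}

The obstacle in analyzing \eqref{eq alg} is that the time windows $[t,t']$ of different updates overlap, and the overlap grows with $t$. Identity \eqref{eq split} lets us ignore the windows. We study $\xi_{1,t}$ in the filtration $\{\fF_t\}$ and $\xi_{2,t}$ in the filtration $\{\fF_{t'}\}$. Both $t$ and $t'$ advance by at least one with each update, so each noise forgets its own past geometrically fast, with constants that do not depend on $f$. We make the following assumptions.

\begin{assumption}\label{assu chain}
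$P_\mu$ is irreducible and aperiodic, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
\end{assumption}
\begin{assumption}\label{assu A}
$A$ is invertible.
\end{assumption}
\begin{assumption}\label{assu lr}
The $\alpha_t$ are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}
\begin{assumption}\label{assu gap}
$f$ is nondecreasing and $f(t)\to\infty$.
\end{assumption}

Each of these is implied by its counterpart in \citet{qian2025}. They take $\alpha_t=C_\alpha(t+1)^{-\nu}$ with $\nu\in(\frac23,1]$. Besides monotonicity of $f$, they require $\sum_t\chi^{f(t)}<\infty$ for all $\chi\in[0,1)$, which forces $f(t)\to\infty$, and $f(t)=\fO(\alpha_t^{-\tau})$ for some $0<\tau<\frac{3\nu-2}{2\nu}$. The next theorem therefore contains their Theorem~1.

\begin{theorem}\label{thm main}
Under Assumptions~\ref{assu chain}--\ref{assu gap}, the iterates of \eqref{eq alg} converge to $w_*$ almost surely.
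\end{theorem}

\begin{proof}
We use one probabilistic and one deterministic lemma.

\begin{lemma}\label{lem series}
Let $\{\alpha_t\}$ be positive numbers with $\sum_t\alpha_t^2<\infty$, and let $\{\xi_t\}$ be random matrices adapted to a filtration $\{\fG_t\}$. Suppose there are constants $C$ and $\chi\in(0,1)$ such that
\[
\norm{\E[\xi_t\mid\fG_n]}\le C\chi^{t-n}\qquad\text{for all }0\le n\le t .
\]
Then $\sum_t\alpha_t\xi_t$ converges almost surely.
\end{lemma}
\noindent We prove this in Section~\ref{sec proof series}.

\begin{lemma}\label{lem path}
Let $\{\alpha_t\}$ be positive numbers with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Let $M\in\R^{K\times K}$ be symmetric positive definite, let $\theta\in\R^K$, and suppose that
\begin{equation}\label{eq rec}
w_{t+1}=w_t-\alpha_t\big(M(w_t-\theta)+(\xi_t+\zeta_t)u_t\big),\qquad u_t=[w_t^\top\ \ 1]^\top .
\end{equation}
If the matrices $\xi_t$ are bounded, $\sum_t\alpha_t\xi_t$ converges, and $\zeta_t\to0$, then $w_t\to\theta$.
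\end{lemma}
\noindent We prove this in Section~\ref{sec proof path}.

\medskip
Since $Gu_t=A(w_t-w_*)$, identity \eqref{eq split} puts \eqref{eq alg} in the form \eqref{eq rec}, with $M=A^\top A$, $\theta=w_*$, and $\xi_t=\xi_{1,t}+\xi_{2,t}$. This $M$ is positive definite by Assumption~\ref{assu A}. There are finitely many possible transitions, so $\norm{\hat G_t}\le H$ for a constant $H$, and $\{\xi_t\}$ is bounded. By Lemma~\ref{lem path}, it remains to show that, almost surely, $\zeta_t\to0$ and the series $\sum_t\alpha_t\xi_{1,t}$ and $\sum_t\alpha_t\xi_{2,t}$ converge.

As $P_\mu$ is finite, irreducible, and aperiodic, there is a $\chi\in(0,1)$ with
\begin{equation}\label{eq geo}
\max_{s,s'}|P_\mu^k(s,s')-d_\mu(s')|=\fO(\chi^k)
\end{equation}
\citep[Theorem~4.9]{levin2017}. Let $g(s)$ be the mean of $\hat G_t$ given $S_t=s$. The ratio $\rho_t$ turns an average over $\mu(\cdot|s)$ into one over $\pi(\cdot|s)$, so $G=\sum_sd_\mu(s)g(s)$. For $n<t$, the Markov property gives $\E[\hat G_t\mid\fF_n]=\sum_sP_\mu^{t-n-1}(S_{n+1},s)g(s)$. Hence, for some constant $C_0$,
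\begin{equation}\label{eq mix}
\norm{\E[\hat A_t\mid\fF_n]-A}\le\norm{\E[\hat G_t\mid\fF_n]-G}\le C_0\chi^{t-n}\qquad\text{for all }0\le n\le t,
\end{equation}
where the case $n=t$ holds by boundedness. We apply \eqref{eq mix} to the three terms in turn.

\emph{The correlation.} We have $\norm{\zeta_t}\le HC_0\chi^{f(t)}\to0$.

\emph{The earlier sample.} By \eqref{eq mix}, Lemma~\ref{lem series} applies to $\{\xi_{1,t}\}$ with $\fG_n=\fF_n$.

\emph{The later sample.} Take $\fG_n=\fF_{n'}$. This is a filtration because $f$ is nondecreasing, and $\{\xi_{2,t}\}$ is adapted to it. Let $n\le t$. If $n'\le t$, then $\E[\xi_{2,t}\mid\fF_{n'}]=0$, because $\E[\xi_{2,t}\mid\fF_t]=0$. If $n'>t$, then $\bar A_t$ and $\hat G_t$ are $\fF_{n'}$-measurable, so
\[
\norm{\E[\xi_{2,t}\mid\fF_{n'}]}
\le H\,\norm{\E[\hat A_{t'}\mid\fF_{n'}]-\bar A_t}
\le HC_0\big(\chi^{t'-n'}+\chi^{t'-t}\big)
\le2HC_0\chi^{t-n},
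\]
where the last step uses $t'-t>t'-n'\ge t-n$. So Lemma~\ref{lem series} applies to $\{\xi_{2,t}\}$ too, and the theorem follows.
\end{proof}

Theorem~\ref{thm main} covers the logarithmic gaps that \citet{qian2025} found to work in experiments, and also much slower ones such as $\lfloor\ln\ln(t+3)\rfloor$. They point out that a constant gap biases the expected update. The next result confirms that the bias can move the limit. Thus a nondecreasing gap guarantees convergence to $w_*$ on every problem if and only if it is unbounded.

\begin{proposition}\label{prop bounded}
There is a two-state problem satisfying Assumptions~\ref{assu chain} and~\ref{assu A} on which, for every bounded nondecreasing $f$ and all learning rates satisfying Assumption~\ref{assu lr}, the iterates of \eqref{eq alg} converge almost surely to a point other than $w_*$.
\end{proposition}
\noindent The example is in Section~\ref{sec proof bounded}.

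\section{Finite Sample Analysis of \texorpdfstring{\attd{}}{AtTD}}

Theorem~\ref{thm main} says nothing about speed. To obtain a rate, \citet{qian2025} study the projected update
\begin{equation}\label{eq proj}
w_{t+1}\doteq\Gamma\big(w_t-\alpha_t\hat A_{t'}^\top(\hat A_tw_t+\hat b_t)\big),
\end{equation}
where $\Gamma$ is the Euclidean projection onto $\{w:\norm w\le B\}$. With $\alpha_t=C_\alpha/(t+1)$ and $C_\alpha$ large enough, they bound the mean squared error by $\fO(f(t)\ln t/t)$. Identity \eqref{eq split} also gives this bound quickly, and without the logarithm. Let $\beta$ be the smallest eigenvalue of $A^\top A$, and let $\chi$ be as in \eqref{eq geo}.

\begin{theorem}\label{thm finite}
Suppose Assumptions~\ref{assu chain}, \ref{assu A}, and~\ref{assu gap} hold, $f(t)=o(t)$, and $\sum_t\chi^{f(t)}<\infty$. If $B\ge\norm{w_*}$ and $\alpha_t=C_\alpha/(t+1)$ with $C_\alpha\ge1/\beta$, then the iterates of \eqref{eq proj} obey
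\[
\E\big[\norm{w_t-w_*}^2\big]=\fO\big(f(t)/t\big).
\]
\end{theorem}
\noindent See Section~\ref{sec proof finite} for the proof. Every gap allowed by \citet{qian2025} meets these conditions.

\section{Related Work}

The algorithm and its convergence theorem are due to \citet{qian2025}, and theirs is the only earlier proof we know of. It adapts the skeleton iterates of \citet{qian2024}, which in turn build on an argument of \citet{bertsekas1996}. \citet{yao2023} analyzes related algorithms with one learning rate when the two samples are independent.

Our two lemmas use classical ideas, and we prove them in full to keep the argument self-contained. Lemma~\ref{lem series} is an easy case of the convergence theorem for mixingales of \citet{mcleish1975}. We prove it by the martingale approximation of \citet{gordin1969}, which for Markov chains is the Poisson equation method \citep{benveniste1990}. The change of variables in Lemma~\ref{lem path} is an instance of the perturbed state method \citep{solo1995,kushner2003}. Deducing convergence of a linear recursion, path by path, from averaging properties of its coefficients is also an established approach \citep{walk1989,kouritzin1996,tadic2004,kouritzin2015}. \citet{liu2025} use conditions of that kind for nonlinear recursions driven by a Markov chain. The proof of Theorem~\ref{thm finite}, like the one in \citet{qian2025}, follows the pattern of \citet{bhandari2018}. Our contribution is the decomposition \eqref{eq split} with its two filtrations, which brings a growing gap within reach of these elementary tools.

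\section{Conclusion}

Once the two samples in \attd{} are separated, its convergence follows from a convergent noise series and a one-step contraction. The gap enters the proof in only two places: its monotonicity controls the noise of the later sample, and its divergence removes the correlation between the samples. The gap and the learning rate can therefore be chosen independently. A very slow gap does leave a slowly decaying correlation term, and we have not determined the best trade-off between memory and convergence rate.

\appendix

\section{Proofs of Technical Lemmas}

This section completes the proof of Theorem~\ref{thm main}, which does not depend on the later sections.

\subsection{Proof of Lemma~\ref{lem series}}\label{sec proof series}
\begin{proof}
Define
\[
V_n\doteq\sum_{t\ge n}\alpha_t\E[\xi_t\mid\fG_n],\qquad\text{so that}\qquad
\norm{V_n}\le\epsilon_n\doteq C\sum_{k\ge0}\chi^k\alpha_{n+k}.
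\]
The triangle inequality in $\ell_2$ gives $\sum_n\epsilon_n^2\le C^2(1-\chi)^{-2}\sum_t\alpha_t^2<\infty$. In particular, $V_n\to0$. The series defining $V_{n+1}$ converges uniformly, so we may condition it term by term to get $\alpha_n\xi_n=V_n-\E[V_{n+1}\mid\fG_n]$. Summing over $n$,
\[
\sum_{n<N}\alpha_n\xi_n=V_0-V_N+\sum_{n<N}\big(V_{n+1}-\E[V_{n+1}\mid\fG_n]\big).
\]
Each entry of the last sum is a martingale in $N$ whose increments are bounded by $2\epsilon_{n+1}$. A martingale whose increments have summable second moments converges almost surely \citep[Section~12.1]{williams1991}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem path}}\label{sec proof path}
\begin{proof}
Define
\[
U_t\doteq\sum_{k\ge t}\alpha_k\xi_k,\qquad z_t\doteq w_t-\theta-U_tu_t ,
\]
and note that $U_t\to0$. Since $\alpha_t\xi_t=U_t-U_{t+1}$, recursion \eqref{eq rec} becomes
\begin{equation}\label{eq z}
z_{t+1}=(I-\alpha_tM)z_t-\alpha_t(MU_t+\zeta_t)u_t-U_{t+1}(u_{t+1}-u_t).
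\end{equation}
The coefficients in \eqref{eq rec} are bounded, so $\norm{u_{t+1}-u_t}=\fO(\alpha_t)\norm{u_t}$. The last two terms of \eqref{eq z} are therefore $o(\alpha_t)\norm{u_t}$. Moreover, $\norm{u_t}\le1+\norm\theta+\norm{z_t}+\norm{U_t}\norm{u_t}$, so once $\norm{U_t}\le\frac12$,
\begin{equation}\label{eq u}
\norm{u_t}\le2(1+\norm\theta+\norm{z_t}).
\end{equation}
Let $\beta>0$ be the smallest eigenvalue of $M$. For large $t$ we have $\norm{I-\alpha_tM}=1-\beta\alpha_t$, and thus
\[
\norm{z_{t+1}}\le(1-\beta\alpha_t)\norm{z_t}+o(\alpha_t)(1+\norm{z_t}).
\]
Fix $\epsilon\in(0,1)$. Eventually the $o(\alpha_t)$ factor is at most $\frac12\beta\epsilon\alpha_t$, and then
\[
\norm{z_{t+1}}-\epsilon\le\big(1-\tfrac12\beta\alpha_t\big)\big(\norm{z_t}-\epsilon\big).
\]
The factors $1-\frac12\beta\alpha_t$ eventually lie in $(0,1)$, and their product tends to $0$ because $\sum_t\alpha_t=\infty$. Hence $\limsup_t\norm{z_t}\le\epsilon$, and as $\epsilon$ is arbitrary, $z_t\to0$. By \eqref{eq u}, $\{u_t\}$ is bounded, so $w_t-\theta=z_t+U_tu_t\to0$.
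\end{proof}

\section{Proof of Proposition~\ref{prop bounded}}\label{sec proof bounded}
\begin{proof}
Take states $\{1,2\}$, a single action, and $\gamma=0$. The chain stays where it is with probability $\frac34$. The features are $x(1)=1$ and $x(2)=2$, and the rewards are $r(1)=2$ and $r(2)=-1$. Let $\sigma_t=1$ if $S_t=1$ and $\sigma_t=-1$ otherwise. Then $\hat A_t=(3\sigma_t-5)/2$ and $\hat b_t=2\sigma_t$. As $d_\mu$ is uniform, $A=-\frac52$, $b=0$, and $w_*=0$.

A bounded nondecreasing $f$ equals some constant $k\ge0$ from some time $t_0$ on. In stationarity, $\E[\sigma_t]=0$ and $\E[\sigma_t\sigma_{t+k}]=2^{-k}$. The stationary mean of $\hat A_{t+k}\hat G_t$ is therefore $[M\ \ c]$, where
\[
M=\frac{25+9\cdot2^{-k}}{4},\qquad c=3\cdot2^{-k}.
\]
The sequence $\xi_t\doteq\hat A_{t+k}\hat G_t-[M\ \ c]$ satisfies the hypothesis of Lemma~\ref{lem series} with $\fG_n=\fF_{n+k}$. For $t>n+k$ this follows from the Markov property and \eqref{eq geo}, and for $n\le t\le n+k$ from boundedness. Applying Lemma~\ref{lem path} from time $t_0$, with $\zeta_t=0$ and $\theta=-c/M$, gives
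\[
w_t\to-\frac{12}{25\cdot2^k+9}\ne w_*\qquad\text{almost surely.}\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm finite}}\label{sec proof finite}
\begin{proof}
The projection keeps the iterates bounded, so all implied constants below are deterministic. Write $e_t\doteq w_t-w_*$, $\phi_t\doteq e_tu_t^\top$, $\xi_t\doteq\xi_{1,t}+\xi_{2,t}$, and $\langle Y,Z\rangle\doteq\operatorname{tr}(Y^\top Z)$. Since $\Gamma$ is nonexpansive and fixes $w_*$, identity \eqref{eq split} gives
\begin{equation}\label{eq step}
\norm{e_{t+1}}^2\le(1-2\beta\alpha_t)\norm{e_t}^2-2\alpha_t\langle\xi_t+\zeta_t,\phi_t\rangle+\fO(\alpha_t^2).
\end{equation}
By monotonicity of $f$, we have $(t+1)\chi^{f(t)}\le\sum_j\chi^{f(j)}<\infty$, so $\norm{\zeta_t}=\fO(1/t)$.

Next, $\norm{\E[\xi_t\mid\fF_n]}=\fO(\min\{1,\chi^{t-n}\})$ for all $n,t\ge0$. For $n\le t$ this follows from \eqref{eq mix} and $\E[\xi_{2,t}\mid\fF_t]=0$, and for $n>t$ from boundedness. The increment $\phi_{j+1}-\phi_j$ is $\fF_{j'}$-measurable and has norm $\fO(\alpha_j)$. Expanding $\phi_t=\phi_0+\sum_{j<t}(\phi_{j+1}-\phi_j)$ and using $j'\le j+f(t)$, we get
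\[
\big|\E\langle\xi_t,\phi_t\rangle\big|=\fO\Big(\chi^t+\sum_{j<t}\alpha_j\min\{1,\chi^{t-j-f(t)}\}\Big).
\]
Choose $t_0\ge1$ such that $1\le f(t)\le t/4$ for all $t\ge t_0$. For such $t$, the indices $j<t/2$ contribute $\fO(t\chi^{t/4})$ to the sum, and the others contribute at most $2\alpha_t\big(f(t)+\frac1{1-\chi}\big)$. Hence $|\E\langle\xi_t,\phi_t\rangle|=\fO(f(t)/t)$.

Now take expectations in \eqref{eq step}, use $2\beta\alpha_t\ge2/(t+1)$, and multiply by $t(t+1)$. For $t\ge t_0$, this yields
\[
t(t+1)\,\E\norm{e_{t+1}}^2\le(t-1)t\,\E\norm{e_t}^2+\fO(f(t)).
\]
Summing over $t_0\le t<T$ gives $(T-1)T\,\E\norm{e_T}^2=\fO(Tf(T))$, which is the claimed bound.
\end{proof}

\end{document}
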